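\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[ruled,noline,noend]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cls}{\mathcal{F}}
\newcommand{\dom}{\mathcal{X}}
\newcommand{\dist}{\mathfrak{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mis}{\mathsf{MisclassificationError}}
\newcommand{\Abs}{\mathsf{AbstentionError}}

\title{A Short Proof of Adversarial Resilience in Sequential Prediction\\ via Random Labelings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit sequential prediction on an i.i.d.\ stream into which an adversary may insert correctly labeled points. Goel, Hanneke, Moran and Shetty proved that, for a class of VC dimension $d$ and a known marginal, a learner can get through $T$ rounds with $d^2\log T$ mistakes and $6d$ abstentions on i.i.d.\ points, in expectation. Blanchard, Edelman, Goel, Narayanan and Yu later simplified the argument and reduced the mistakes to $O(d\log T)$. Both proofs work with the probabilities of shattering $k$ random points, for all $k\le d$.

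We give a proof that needs none of these quantities. The learner draws an unlabeled sample, gives it a uniformly random consistent labeling, and predicts only if this forces the label of the test point. Its chances of erring and of abstaining are then relative changes in the number of labelings, so each error is bounded by a telescoping sum. The result is $\frac43 d\ln T$ mistakes and $6d$ abstentions in expectation, using only samples from the marginal.
\end{abstract}

\section{Introduction}

Suppose that a learner must label points one at a time, and that the true labels come from an unknown member of a class $\cls$. When the points are i.i.d., the VC dimension of $\cls$ controls the number of mistakes. When an adversary picks them, the Littlestone dimension takes over, and it is infinite already for thresholds \cite{Lit88}. Goel, Hanneke, Moran and Shetty \cite{GHMS23} showed that abstention bridges this gap. In their model an adversary inserts any number of correctly labeled points into an i.i.d.\ stream. The learner pays for every wrong prediction, but pays for an abstention only if the point was i.i.d. Their main theorem \cite[Theorem 5.1]{GHMS23} provides, for each class of VC dimension $d$, a learner that knows the marginal distribution and over $T$ rounds achieves
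\begin{equation}\label{eq:goal}
\E[\Mis]\le d^2\log T\qquad\text{and}\qquad \E[\Abs]\le 6d .
\end{equation}

The obvious learner, which abstains whenever two consistent hypotheses disagree, may abstain forever. The proof in \cite{GHMS23} therefore turns to higher-order disagreement, measured by the probability $\rho_k$ that the version space shatters $k$ random points. It descends through the levels $k=d,\dots,1$. The simplest earlier proof that we know, by Blanchard, Edelman, Goel, Narayanan and Yu \cite[Section 3]{BEGNY26}, merges the levels into one potential $\sum_k\beta^k\rho_k$. This leaves a question:
\begin{center}
\emph{Is higher-order disagreement needed at all?}
\end{center}
It is not. The obvious learner works once it is handed some randomly labeled imaginary data.

\subsection{Main Contributions}

\begin{itemize}
\item We prove \eqref{eq:goal}, and in fact a mistake bound linear in $d$, from one observation (Lemma~\ref{lem:count}). Count the consistent labelings of the imaginary sample. If the learner errs with probability $p$ and abstains with probability $q$, then learning the test label multiplies this count by exactly $1-p$, while appending the unlabeled test point multiplies it by exactly $1+q$. After taking logarithms, the first relation telescopes over time and the second over the sample size.

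\item The argument removes the machinery of the earlier proofs. The proof in \cite{BEGNY26} needs a decomposition of each $\rho_k$ under restriction at a point, an averaging step that links level $k$ to level $k+1$, geometric weights to absorb this shift, and an abstention threshold with a tail bound. None of these appears here. The VC dimension enters our main theorem only through the textbook fact that $n$ points have at most $(n+1)^d$ labelings.

\item Our learner draws fewer than $T^{4/3}$ unlabeled points per round, whatever $d$ is. The two earlier learners query the $\rho_k$, whose direct estimation takes $T^{O(d)}$ samples, as noted in \cite{EG26}. The same proof gives distribution-dependent and multiclass bounds (Remark~\ref{rem:entropy}).
\end{itemize}

The rate $O(d\log T)$ is due to \cite{BEGNY26}; what we contribute is the learner and its analysis. As in that paper, the guarantee is proved for a new learner and not for the level-based algorithm.\footnote{For the exact constants in \eqref{eq:goal}, some change of algorithm is unavoidable. On thresholds under the uniform distribution, the pseudocode of \cite{GHMS23} keeps predicting until the disagreement region has mass at most $1/T$. Injecting midpoints thus forces $\lceil\log_2T\rceil$ mistakes with $d=1$. This affects only the constants of their theorem.} Our learner is randomized. Taking its most likely output makes it deterministic, with a mistake bound on every run, at the cost of a factor $3$ (Remark~\ref{rem:det}).

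\subsection{Related Work}

\paragraph{Adversarial injections.}
The closest works are \cite{GHMS23} and \cite{BEGNY26}. The latter obtains at most $d\log(1+\beta)/\log(4/3)$ mistakes and $2T/\beta$ expected abstentions, for any $\beta>0$. Both also treat an unknown marginal, as do \cite{YB26,EG26,Mon26}. In that setting the total error can be $\Omega(\sqrt T)$ even for $d=1$ \cite{EG26}, and we do not consider it.

\paragraph{Abstention-based learning.}
Predicting only when all consistent hypotheses agree is the classical rule of reliable learning and perfect selective classification \cite{RS88,EW10}. Montasser \cite{Mon26} follows a randomly chosen abstaining expert, where the experts are brackets of small measure that cover the class. The number of brackets needed is not bounded in terms of the VC dimension. Our labelings play a similar role, but they only have to abstain rarely on average.

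\paragraph{Halving and imaginary samples.}
Our mistake bound is the standard analysis of randomized halving, also called the Gibbs algorithm \cite{Lit88,Maa91,HKS94}. Using the labelings of a sample as experts, and inventing labeled data, both appear in transductive online learning \cite{KK05}. Fresh imaginary samples from a known measure are used in smoothed online learning \cite{HHSY22,BDGR22}. Choosing a sample size at random so that increments telescope is familiar from online-to-batch conversion \cite{HW95} and correlation rounding \cite{RT12}.

\section{Preliminaries}

Let $\cls\subseteq\{0,1\}^{\dom}$ be a class and $\dist$ a distribution on $\dom$. A set is \emph{shattered} if $\cls$ realizes every binary pattern on it, and the \emph{VC dimension} $d$ is the largest size of a shattered set. For $V\subseteq\cls$, put $V^{x\to y}=\{f\in V:f(x)=y\}$. For a sequence $Z=(z_1,\dots,z_n)$, with repetitions allowed, the set of its \emph{labelings} by $V$ is
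\[
V(Z)=\{(f(z_1),\dots,f(z_n)):f\in V\}.
\]
A nonempty $V$ gives the empty sequence exactly one labeling. We write $(Z,x)$ for $Z$ with $x$ appended. Each labeling of $Z$ extends to a labeling of $(Z,x)$ in either one or two ways.

We need only a weak form of the Sauer--Shelah lemma, and recall its usual proof for completeness.

\begin{lemma}[\cite{VC71,Sau72,She72}]\label{lem:sauer}
If $\cls$ has VC dimension at most $d$, then $|\cls(Z)|\le(n+1)^d$ for all $Z\in\dom^n$.
\end{lemma}
\begin{proof}
This is clear if $n=0$ or $d=0$. The labelings of $Z$ with two extensions to $(Z,x)$ form a class of VC dimension at most $d-1$, since adding $x$ to a set that they shatter gives a larger set shattered by $\cls$. By induction, $|\cls(Z,x)|\le(n+1)^d+(n+1)^{d-1}\le(n+2)^d$.
\end{proof}

The \emph{VC entropy} \cite{VC71} of a nonempty $V\subseteq\cls$ is $h_n(V)=\E_{Z\sim\dist^{\otimes n}}\ln|V(Z)|$. By Lemma~\ref{lem:sauer},
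\begin{equation}\label{eq:range}
0\le h_n(V)\le d\ln(n+1).
\end{equation}
As usual, we assume that the counts $|V(Z)|$ are measurable in $Z$ and in the examples that define $V$.

\section{Abstention Framework}

We use the model of \cite{GHMS23}.

\paragraph{Protocol.}
A marginal $\dist$, available to the learner, and a hidden target $f^\star\in\cls$ are fixed at the outset. In each round $t=1,\dots,T$, the adversary first chooses a hidden bit $c_t$. If $c_t=1$, it picks the point $\hat x_t$ itself. If $c_t=0$, then $\hat x_t$ is a fresh draw from $\dist$. The learner sees $\hat x_t$, answers $\hat y_t\in\{0,1,\bot\}$, where $\bot$ is an abstention, and is then told $y_t=f^\star(\hat x_t)$. The adversary may use the whole past, including the learner's random choices in earlier rounds.

\paragraph{Objective.}
The two quantities to be kept small are
\[
\Mis=|\{t:\hat y_t=1-y_t\}|,\qquad \Abs=|\{t:c_t=0,\ \hat y_t=\bot\}|.
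\]

\section{Warm-up: Disagreement with Imaginary Labels}

Let $\cls$ consist of the zero function and the indicators of single points of $[0,1]$. Let $\dist$ be uniform and $f^\star=0$. Every new point could be the positive one, so the disagreement-based learner almost surely abstains in every i.i.d.\ round. Additional correctly labeled data would not help.

Randomly labeled data does help. A fresh sample of $n$ points has $n+1$ labelings. All but one of them contain a positive label and thereby determine the hypothesis. A learner that believes a uniformly random labeling therefore abstains with probability only $1/(n+1)$. Its belief is usually false, but it errs only if the true label refutes the labeling that it chose. So a mistake can be likely only in a round that eliminates many labelings. We now show that this works for every VC class.

\section{Labeling-based Learner with Known Marginals}

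Algorithm~\ref{alg:main} has a single parameter, an integer $N\ge1$. Its version space $\cls_t$ always contains $f^\star$, so every step is well defined.

\begin{algorithm}[H]
\DontPrintSemicolon
Set $\cls_1=\cls$\;
\For{$t=1,\dots,T$}{
  Receive $\hat x_t$\;
  Draw $n$ uniformly from $\{0,\dots,N-1\}$, a fresh sample $Z\sim\dist^{\otimes n}$, and a uniform labeling $\sigma\in\cls_t(Z)$\;
  \lIf{all $f\in\cls_t$ that label $Z$ by $\sigma$ agree on $\hat x_t$}{predict their common value}
  \lElse{output $\bot$}
  Receive $y_t$ and set $\cls_{t+1}=\cls_t^{\hat x_t\to y_t}$\;
}
\caption{Disagreement-based learning with a random labeling}\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\cls$ have VC dimension $d$. For every marginal, target and adaptive adversary, Algorithm~\ref{alg:main} with $N=\lfloor T^{4/3}\rfloor$ satisfies
\[
\E[\Mis]\le\tfrac43\,d\ln T\qquad\text{and}\qquad\E[\Abs]\le6d .
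\]
\end{theorem}

The base of the logarithm in \eqref{eq:goal} is not specified in \cite{GHMS23}. Since $\frac43\ln T\le\log_2T$, Theorem~\ref{thm:main} gives \eqref{eq:goal} in base $2$ for all $d$. It also gives \eqref{eq:goal} in base $e$ for all $d\ne1$, and Proposition~\ref{prop:one} removes the factor $\frac43$ in that one remaining case.

Both bounds come from the following count.

\begin{lemma}\label{lem:count}
Fix $V=\cls_t$, $x=\hat x_t$, $y=y_t$ and $Z$. Over the choice of $\sigma$, let $q$ be the probability of abstaining and $p$ the probability of a mistake. Then
\[
|V(Z,x)|=(1+q)\,|V(Z)|\qquad\text{and}\qquad|V^{x\to y}(Z)|=(1-p)\,|V(Z)| .
\]
\end{lemma}
\begin{proof}
The learner abstains exactly when $\sigma$ has two extensions to $(Z,x)$ rather than one. It errs exactly when no $f\in V$ that labels $Z$ by $\sigma$ has $f(x)=y$, that is, when $\sigma\notin V^{x\to y}(Z)$.
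\end{proof}

The first identity telescopes over the sample size.

\begin{lemma}[Abstention error]\label{lem:abs}
For every $N\ge1$, we have $\E[\Abs]\le dT\log_2(N+1)/N$.
\end{lemma}
\begin{proof}
Condition on the past and on $c_t=0$. Then $V=\cls_t$ is fixed and, given $n$, the sequence $(Z,\hat x_t)$ has law $\dist^{\otimes(n+1)}$. Since $q\in[0,1]$, concavity of the logarithm and Lemma~\ref{lem:count} give
\[
q\ln2\le\ln(1+q)=\ln|V(Z,\hat x_t)|-\ln|V(Z)|.
\]
Averaging over $n$, $Z$ and $\hat x_t$, and using \eqref{eq:range},
\begin{equation}\label{eq:abs}
\Pr[\hat y_t=\bot\mid\text{past},\,c_t=0]\le\frac1{N\ln2}\sum_{n=0}^{N-1}\bigl(h_{n+1}(V)-h_n(V)\bigr)=\frac{h_N(V)}{N\ln2}\le\frac{d\log_2(N+1)}N .
\end{equation}
Now sum over the $T$ rounds.
\end{proof}

The second identity telescopes over time.

\begin{lemma}[Misclassification error]\label{lem:mis}
For every $N\ge1$, we have $\E[\Mis]\le d\ln N$.
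\end{lemma}
\begin{proof}
Let $H(V)=\E_n[h_n(V)]$, with $n$ drawn as in the algorithm. By \eqref{eq:range}, $0\le H(V)\le d\ln N$. Condition on the past and on $\hat x_t$. This fixes $\cls_t$ and $\cls_{t+1}$, and does not affect the law of $Z$. By Lemma~\ref{lem:count},
\[
p\le-\ln(1-p)=\ln|\cls_t(Z)|-\ln|\cls_{t+1}(Z)|.
\]
Averaging over $n$ and $Z$,
\begin{equation}\label{eq:mis}
\Pr[\hat y_t=1-y_t\mid\text{past},\,\hat x_t]\le H(\cls_t)-H(\cls_{t+1}).
\end{equation}
On every run the right-hand sides sum to $H(\cls)-H(\cls_{T+1})\le d\ln N$. Now take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemmas~\ref{lem:abs} and~\ref{lem:mis}. We have $\ln N\le\frac43\ln T$. Also $T\le(N+1)^{3/4}$, and $\log_2u\le3u^{1/4}$ for all $u>0$, so $T\log_2(N+1)\le3(N+1)\le6N$.
\end{proof}

This completes the main argument. To match the constant in \eqref{eq:goal} for $d=1$ with natural logarithms, it is enough to fix the sample size. The proof is the one-dimensional case of the leave-one-out count of Haussler, Littlestone and Warmuth \cite{HLW94}.

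\begin{proposition}\label{prop:one}
If $d=1$ and Algorithm~\ref{alg:main} always takes $n=T-1$, then $\E[\Mis]\le\ln T$ and $\E[\Abs]\le1$.
\end{proposition}
\begin{proof}
The proof of Lemma~\ref{lem:mis} applies with $H=h_{T-1}\le\ln T$. For abstentions, condition on the past and on $c_t=0$, and write $(Z,\hat x_t)=(z_1,\dots,z_T)$. Let $a$ be the number of labelings of this sequence by $\cls_t$, and $a_i$ the number after deleting $z_i$. Then $a-a_i\le1$: two labelings that both extend to $z_i$ in two ways would differ at some $z_j$, and $\{z_i,z_j\}$ would be shattered. If $a-a_i=1$, two hypotheses differ only at position $i$, so $(z_1,\dots,z_i)$ has more labelings than $(z_1,\dots,z_{i-1})$. This can happen for at most $a-1$ indices, whence $\sum_i(a-a_i)/a_i\le1$. The $T$ terms have the same expectation by symmetry, and the last one is $q$ by Lemma~\ref{lem:count}. Hence $\E[q]\le1/T$.
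\end{proof}

\begin{remark}[A deterministic learner]\label{rem:det}
Given $\cls_t$ and $\hat x_t$, a learner that knows $\dist$ can output the most likely of the three answers of Algorithm~\ref{alg:main}, breaking ties in a fixed order. That answer has probability at least $1/3$. So the bound \eqref{eq:abs} grows by a factor of at most $3$, and by \eqref{eq:mis} each mistake lowers $H$ by at least $1/3$. Since $H$ never increases, there are at most $3d\ln N$ mistakes on every run. Taking $N=T^2$ and using $\log_2(N+1)\le2\sqrt N$ gives at most $6d\ln T$ mistakes and $6d$ expected abstentions.

This reasoning applies to any nonempty version space and needs an update only after a mistake. It therefore covers two variants noted in \cite{GHMS23}: labels may be withheld when the learner abstains, and they may be chosen adaptively as long as they remain consistent with $\cls$.
\end{remark}

\begin{remark}[No abstentions with high probability]
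For $\delta\in(0,1)$ and $d\ge1$, take $N=\lceil(2dT/\delta)^2\rceil$. Lemma~\ref{lem:abs} gives $\E[\Abs]\le2dT/\sqrt N\le\delta$, so with probability at least $1-\delta$ the learner predicts on every i.i.d.\ point. By Lemma~\ref{lem:mis}, it makes $O(d\log(2dT/\delta))$ mistakes in expectation.
\end{remark}

\begin{remark}[VC entropy and more labels]\label{rem:entropy}
Since $h_n(V)$ is monotone in both $n$ and $V$, the same proofs give, without Lemma~\ref{lem:sauer},
\[
\E[\Mis]\le h_N(\cls)\qquad\text{and}\qquad\E[\Abs]\le\frac{T\,h_N(\cls)}{N\ln2}
\]
for any class, even one of infinite VC dimension. These bounds also hold for any finite label set. There an abstention means that $\sigma$ has at least two extensions, and a mistake still implies $\sigma\notin V^{x\to y}(Z)$. So Lemma~\ref{lem:count} holds with $\ge$ in the first relation and $\le$ in the second, and these are the directions used.
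\end{remark}

\section{Discussion and Future Directions}

With access to the marginal, resilience to injections follows from the polynomial growth of the number of labelings. A count that stays between $1$ and $(N+1)^d$ cannot often shrink by much as labels arrive, and cannot often grow by much as sample points are added. Two questions suggest themselves.

\paragraph{Efficient implementation.}
Apart from two consistency checks, a round of Algorithm~\ref{alg:main} consists of sampling a uniform labeling. For which classes can this be done, exactly or well enough, in time polynomial in $d$ and $T$?

\paragraph{Fewer unlabeled samples.}
We redraw $Z$ in each round so that it is independent of the version space, which an adaptive adversary can influence. This takes up to $T^{7/3}$ draws in total. How many are necessary for logarithmic error?

\end{document}
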